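# Model Predictive Control for Quadcopters with Global Tracking Guarantees and No Margin on the Total Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trajectory tracking for a quadcopter with bounded non-negative total thrust, unconstrained torque, and linear attitude-independent drag, which may vanish. Existing cascade model predictive controllers give almost global or semi-global guarantees, provided the reference thrust stays away from both limits. For smooth feasible references with bounded body rate and thrust rate, we give a condition that is necessary and sufficient for uniform exponential tracking of the full state. Under this condition, a convex predictive outer loop and a switching attitude loop achieve uniform global asymptotic stability, with exponential convergence on every bounded set. Any sampling period and prediction horizon are allowed, given a finite additional preview of the reference. Every such reference with bounded position satisfies the condition, even if it uses maximum thrust at all times.

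*Keywords:* model predictive control, uniform global asymptotic stability, thrust saturation, cascade control, quadcopter.

## 1 Introduction

In racing, inspection and rescue missions, the thrust of a quadcopter must be shared between flying the planned trajectory and correcting deviations from it. Time-optimal trajectories are therefore planned with a reduced thrust limit [4]. The theory of tracking model predictive control (MPC) usually makes the same choice by requiring the reference to lie strictly inside the constraints [5], although active constraints have been studied for constant setpoints [6]. This paper determines how much reserve in the total thrust is needed for tracking.

The closest results use a linear MPC for the position and a nonlinear controller for the attitude. Andriën et al. [2] prove uniform almost global asymptotic stability (UaGAS) with a constant bound on the acceleration correction. Izadi et al. [1] obtain UaGAS with a time-varying bound and a quadratic-plus-cubic terminal cost, under a condition on how fast the bound decreases. They leave the original coupled thrust constraint for future work. Yang, Wang and Tayebi [3] simplify the constraint handling, add a hybrid attitude loop and prove uniform semi-global asymptotic stability. These designs assume positive drag and confine the correction to a cube centred at the reference thrust vector. The cube collapses when the reference reaches a thrust limit.

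Outside MPC, saturated position feedback and hybrid attitude feedback give global tracking when the commanded thrust stays away from zero [7, 8]. Practical tracking through zero thrust is treated in [9]. We know of no earlier guarantee of asymptotic full-state tracking for references that remain at the upper limit.

We propose a cascade that improves the main theorem of [1], and the result of [3], in four respects.

1. The thrust margins are replaced by a condition (R), which excludes arbitrarily long stretches of two degenerate kinds of flight. If (R) fails, no controller achieves even local uniform exponential tracking.
2. Under (R), stability is global, convergence is exponential on every bounded set, and sufficiently small force disturbances cause proportionally small errors.
3. The MPC uses the coupled upper thrust constraint, which also holds between samples. No condition relates the sampling period to the reference.
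4. The drag may be zero along any axis.

These statements concern smooth references with bounded body rate and thrust rate. As in [1–3], the torque is unconstrained, so limits on individual rotors are not covered.

The main idea is to let the MPC remove a fraction of the reference thrust vector and spend the freed capacity in any direction. This turns the moving thrust constraint into a fixed conic one. At full thrust some corrections are unavailable, but the unavailable directions change as the reference turns, and the terminal cost accounts for this. Established tools are credited where they are used.

Sections 2 and 3 give the preliminaries and the problem. Section 4 describes the cascade, and Section 5 treats the inner loop. Sections 6 and 7 develop the outer loop. Sections 8 and 9 prove stability of the continuous-time system and of the cascade, and the necessity of (R). Section 10 contains analytical case studies, and Section 11 concludes.

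## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, $e_i$ for the standard basis vectors and $\mathbb S^2$ for the unit sphere in $\mathbb R^3$. The matrix $S(a)$ is defined by $S(a)b=a\times b$. The function $\beta$ equals $0$ on $(-\infty,0]$, $10s^3-15s^4+6s^5$ on $[0,1]$, and $1$ on $[1,\infty)$. It is non-decreasing and $C^2$.

The letter $c$ denotes positive constants that may change between occurrences. They may depend on the model, the reference and the design parameters, but not on the initial time, the sample index or the state. Constants $c_r$ may also depend on a radius $r$.

An error of size $\mathcal E(t)$ is *uniformly exponentially stable on every ball* if, for each $r>0$, there are $c_r,\lambda_r>0$ such that
$$
\mathcal E(t)\le c_r e^{-\lambda_r(t-t_0)}\mathcal E(t_0)\quad\text{whenever } t\ge t_0\ge0,\ \mathcal E(t_0)\le r. \tag{1}
$$
This implies uniform global asymptotic stability (UGAS) and uniform local exponential stability (ULES). As in [1], UaGAS means UGAS outside a null set of initial conditions.

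The next lemma, proved in Appendix A, plays the role of the quadratic-plus-cubic Lyapunov function of [1, 11]. It also covers double integrators. Its feedback is a sum of saturations, in the spirit of [12].

**Lemma 1.** *For $y=(y_1,y_2)\in\mathbb R^3\times\mathbb R^3$, let*
$$
P(y)=\sqrt{1+\|y_1\|^2}+\|y_2\|^2,\qquad W(y)=P(y)^3-1. \tag{2}
$$
*Then $W$ is convex and $0\le W(y)\le c(\|y\|^2+\|y\|^6)$. For every $y$ there is $\iota\in\mathbb R^3$ with $\|\iota\|\le\min(3/4,\,2\|y\|)$ such that, for every matrix $E$ with $\|E\|\le1$,*
$$
W\big(y_1+y_2+\iota,\ E(y_2+\iota)\big)-W(y)\le-\tfrac1{128}\|y\|^2. \tag{3}
$$

## 3 Dynamics and Problem Setup

We use the model of [1], with an added disturbance $d$:
$$
\begin{aligned}
\dot p&=v, & \dot v&=ge_3-TRe_3-Dv+d,\\
\dot R&=RS(\omega), & J\dot\omega&=S(J\omega)\omega-\tau_g-AR^\top v-C\omega+\tau.
\end{aligned} \tag{4}
$$
Here $p$ and $v$ are the position and velocity, $R\in SO(3)$ is the attitude, and $\omega$ is the body rate. The inertia $J\succ0$, the matrices $A,C$ and the gyroscopic torque $\tau_g$ are known. The drag matrix is $D=\operatorname{diag}(D_1,D_2,D_3)\succeq0$. The disturbance is measurable, and is zero unless stated otherwise. The inputs are the torque $\tau\in\mathbb R^3$ and the mass-normalized thrust, which must satisfy
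$$
0\le T(t)\le T_{\max},\qquad T_{\max}>g>0. \tag{5}
$$

**Assumption 1.** The reference $(\bar p,\bar v,\bar R,\bar\omega,\bar T,\bar\tau)$ satisfies (4) with $d=0$ and (5) on $[0,\infty)$. Moreover, $\bar T$ is $C^2$, $\bar\omega$ is $C^1$, and $|\dot{\bar T}|\le KT_{\max}$ and $\|\bar\omega\|\le K$ for some $K>0$.

The controller of [1] needs the same differentiability. The two rate bounds are not listed there. We use them to ensure that small corrections give small desired angular velocities. Bounds on reference derivatives are also assumed in [3].

The tracking errors are
$$
\tilde p=\bar p-p,\quad \tilde v=\bar v-v,\quad \tilde R=\bar R^\top R,\quad \tilde\omega=\omega-\tilde R^\top\bar\omega, \tag{6}
$$
and their size is $\mathcal E=\|\tilde p\|+\|\tilde v\|+\|\tilde R-I\|+\|\tilde\omega\|$.

**Problem 1.** Find a controller, possibly with memory and reference preview, that satisfies (5) and achieves (1) for every $r>0$.

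Put $\bar z=\bar Re_3$, $\bar f=\bar T\bar z$ and $\vartheta=\bar T/T_{\max}\in[0,1]$. The *reserve* in a direction $n\in\mathbb S^2$ is
$$
\sigma(t,n)=\min\big\{1-\vartheta\,n^\top\bar z,\ \max(\vartheta,\,n^\top\bar z)\big\}\in[0,1]. \tag{7}
$$
It vanishes in exactly two situations: the reference uses full thrust with $\bar z=n$, or it uses no thrust and $n^\top\bar z\le0$.

**Condition (R).** There are $L>0$ and $\epsilon\in(0,1/4]$ such that
$$
\max_{s\in[t,t+L]}\sigma(s,n)\ge4\epsilon\qquad\text{for all } t\ge0,\ n\in\mathbb S^2.
$$

Thus every direction must have some reserve once in each time window, and different directions may have it at different times. We write (R₀) for the stronger condition in which $\sigma$ is replaced by $\sigma_0=\min\{1-\vartheta n^\top\bar z,\ \vartheta\}$. Both $\sigma$ and $\sigma_0$ are $2K$-Lipschitz in $t$.

The margins $\epsilon_1\le\bar T\le T_{\max}-\epsilon_2$ of [1] imply (R₀), because they give $\sigma_0\ge\min(\epsilon_1,\epsilon_2)/T_{\max}$ at all times. Assumption 1 and (R) are in force in Sections 4–8.

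## 4 Controller Design

### 4.1 Cascade setup and constraints

Fix $h>0$ and let $t_k=t_0+kh$. Choose $n_1,\dots,n_m\in\mathbb S^2$ so that every unit vector is within distance $\epsilon$ of one of them. If (R₀) holds with this $\epsilon$, take $m=0$ and omit all terms containing $\nu$ below. Define
$$
\chi(t)=\beta\big(\vartheta(t)/\epsilon-1\big),\qquad \pi_j(t)=\beta\big(n_j^\top\bar z(t)/\epsilon-1\big).
$$
The outer-loop input $u=(w,\mu,\nu)\in\mathbb R^3\times\mathbb R\times\mathbb R^m$ produces the thrust correction
$$
G(t)u=\chi\,(T_{\max}w-\mu\bar f)+\sum_{j=1}^m\pi_j\nu_j\,(T_{\max}\bar z-\bar f). \tag{8}
$$
It takes values in the fixed compact convex set
$$
\mathcal K=\Big\{u:\ \|w\|\le\mu,\ \ \nu\ge0,\ \ \mu+\sum_j\nu_j\le1\Big\}. \tag{9}
$$
The first term in (8) redirects a fraction of the thrust. The second adds thrust along the reference axis. Both $G$ and $\dot G$ are bounded.

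As in [1, 2], we keep the commanded thrust vector in the half-space defined by $\bar z$. Let
$$
b(t,u)=\frac{\chi}{\vartheta}\,(\bar z^\top w-\mu\vartheta),
$$
with $b=0$ where $\chi=0$. On $\mathcal K$ we have $|b|\le2\mu/\epsilon$, and $b$ is Lipschitz in $t$, uniformly in $u$.

Fix $\delta\in(0,1/4]$. Let $\mathcal T_k$ be a uniform grid of $[t_k,t_{k+2}]$ such that, for all $u\in\mathcal K$, $b(\cdot,u)$ varies by at most $\delta$ between neighbouring grid points. Its size can be chosen independently of $k$ and $t_0$. Set
$$
\mathcal U_k=\{u\in\mathcal K:\ 1+b(t,u)\ge2\delta\ \text{ for all } t\in\mathcal T_k\}. \tag{10}
$$
The bound on $b$ gives $\mathcal K_0:=\frac\epsilon4\mathcal K\subset\mathcal U_k$.

At time $t_k$, the MPC selects $u_k\in\mathcal U_k$. The controller starts with $u_{-1}=0$, and we put $\mathcal U_{-1}=\{0\}$. Consecutive inputs are blended by the functions
$$
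\phi_k(t)=\beta\big((t-t_k)/h\big)-\beta\big((t-t_{k+1})/h\big).
$$
Each $\phi_k$ is non-negative and supported in $[t_k,t_{k+2}]$, and $\phi_{k-1}+\phi_k=1$ on $[t_k,t_{k+1}]$. The desired thrust vector and the applied thrust are
$$
u(t)=\sum_k\phi_k(t)u_k,\qquad f_d=\bar f+Gu(t),\qquad T=\|f_d\|. \tag{11}
$$
Enforcing continuous-time constraints by convex blending is familiar from spline-based planning [16].

**Lemma 2.** *If $u_k\in\mathcal U_k$ for all $k$, then (5) holds at all times. There is a $C^2$ attitude $R_d$, with $\dot R_d=R_dS(\omega_d)$, such that $f_d=T\bar RR_de_3$ and*
$$
\|R_d-I\|+\|\omega_d\|\le c(\|u_{k-1}\|+\|u_k\|)\quad\text{on }[t_k,t_{k+1}]. \tag{12}
$$
*At $t=t_k$, the term $\|u_k\|$ can be omitted.*

*Proof.* By convexity, $u(t)\in\mathcal K$. Hence
$$
\|f_d\|\le\Big(1-\chi\mu-\sum_j\pi_j\nu_j\Big)\bar T+\Big(\chi\|w\|+\sum_j\pi_j\nu_j\Big)T_{\max}\le T_{\max}.
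$$
On $[t_k,t_{k+1}]$, both $u_{k-1}$ and $u_k$ satisfy $1+b(t,\cdot)\ge\delta$. Therefore
$$
\bar z^\top f_d\ge\bar T\big(1+b(t,u(t))\big)\ge\delta\bar T.
$$

Let $a=\bar R^\top f_d$. Define $z_d=a/\|a\|$ where $\vartheta>\epsilon/2$, and $z_d=e_3$ where $\vartheta<\epsilon$. On the overlap, $\chi=0$ and $f_d$ is a positive multiple of $\bar z$, so the definitions agree. Thus $z_d$ is $C^2$, $e_3^\top z_d>0$ and $f_d=T\bar Rz_d$. The rotation
$$
R_d=I+S(e_3\times z_d)+\frac{S(e_3\times z_d)^2}{1+e_3^\top z_d}
$$
maps $e_3$ to $z_d$.

Where $\vartheta<\epsilon$, (12) is trivial. Elsewhere, $(R_d,\omega_d)$ is a smooth, hence Lipschitz, function of $(a,\dot a)$ on a compact convex set of the form
$$
\{e_3^\top a\ge\delta\epsilon T_{\max}/2,\ \ \|a\|\le T_{\max},\ \ \|\dot a\|\le c\}.
$$
This set contains $(\bar Te_3,\dot{\bar T}e_3)$, where the function equals $(I,0)$. The difference $a-\bar Te_3=\bar R^\top Gu(t)$ and its derivative are bounded by $c(\|u_{k-1}\|+\|u_k\|)$, which gives (12). The last claim follows from $\phi_k(t_k)=\dot\phi_k(t_k)=0$. ∎

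**Remark 1.** Whenever $\vartheta(t)\ge2\epsilon$, the set $\bar f(t)+G(t)\mathcal K$ is the whole ball of radius $T_{\max}$, as the choice $\mu=1$ shows. For the references of [1], this holds at all times once $\epsilon$ is small. Only the half-space constraint is tightened, through (10).

### 4.2 Cascade problem definition

The inner-loop errors are
$$
R_e=R_d^\top\tilde R,\qquad \omega_e=\tilde\omega-R_e^\top\omega_d,\qquad\text{so that}\quad \dot R_e=R_eS(\omega_e). \tag{13}
$$
By Lemma 2, the actual thrust vector $f=TRe_3$ satisfies $\|f-f_d\|\le T_{\max}\|R_e-I\|$.

The inner-loop problem is to drive $(R_e,\omega_e)$ to $(I,0)$ exponentially from every initial state. The outer-loop problem is to choose $u_k\in\mathcal U_k$ so that $(\tilde p,\tilde v)$ and $u_k$ converge to zero despite the mismatch $f-f_d$.

## 5 Inner-loop Tracking

Continuous time-invariant feedback cannot stabilize an attitude globally [17]. We use quaternion backstepping with a sign switch, following Mayhew, Sanfelice and Teel [14]. Here the switching takes place only at sampling instants.

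Let $q=(q_0,q_v)$ be a unit quaternion of $R_e$, so that
$$
\dot q_0=-\tfrac12q_v^\top\omega_e,\qquad \dot q_v=\tfrac12\big(q_0I+S(q_v)\big)\omega_e.
$$
Fix $\kappa>0$ and put
$$
\xi=\omega_e+\kappa q_v,\qquad U(q,\omega_e)=2\kappa^2(1-q_0)+\tfrac12\|\xi\|^2.
$$
At each $t_k$, choose the sign of $q$ that gives the smaller $U$, breaking ties arbitrarily. Between samples, $q$ evolves continuously. The torque is
$$
\begin{aligned}
\tau={}&-S(J\omega)\omega+\tau_g+AR^\top v+C\omega-J\big(\kappa\dot q_v+\kappa\xi+\kappa^2q_v\big)\\
&+J\big(\tilde R^\top\dot{\bar\omega}-S(\tilde\omega)\tilde R^\top\bar\omega+R_e^\top\dot\omega_d-S(\omega_e)R_e^\top\omega_d\big).
\end{aligned} \tag{14}
$$

**Lemma 3.** *Let $\mathcal E_a=\|R_e-I\|+\|\omega_e\|$. There is $\gamma\in(0,1)$ such that every solution satisfies*
$$
\mathcal E_a(t)\le c\,\gamma^{k-k_0}\mathcal E_a(t_{k_0}),\qquad t\in[t_k,t_{k+1}],\ k\ge k_0. \tag{15}
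$$

*Proof.* Differentiating $\omega=\omega_e+\tilde R^\top\bar\omega+R_e^\top\omega_d$ and using (14) gives $\dot\xi=-\kappa\xi-\kappa^2q_v$. Between samples, the system in $(q,\omega_e)$ is therefore smooth and autonomous, and
$$
\dot U=-\kappa^3\|q_v\|^2-\kappa\|\xi\|^2.
$$
We bound the factor by which $U$ decreases over one sampling interval, in terms of its value $U_k$ just after the sign choice.

- If $U_k\le2\kappa^2$, then $q_0\ge0$ throughout. Hence $\|q_v\|^2\ge1-q_0$ and $\dot U\le-\kappa U/2$.
- If $U_k\ge16\kappa^2$, we use that $\dot U\le-\kappa U$ as long as $U\ge8\kappa^2$. The factor is at most $\max(e^{-\kappa h},1/2)$.
- The remaining states lie in the compact set where $2\kappa^2\le U(q,\omega_e)\le\min\{16\kappa^2,U(-q,\omega_e)\}$. The only zeros of $\dot U$ have $q_0=\pm1$ and $\omega_e=0$, and neither belongs to this set. The factor is continuous and less than one on the set, so its maximum is less than one.

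Switching does not increase $U$. Thus $U_{k+1}\le\gamma^2U_k$ for some $\gamma\in(0,1)$.

Since $\|R_e-I\|=2\|q_v\|$ and $\|q_v\|^2\le2(1-q_0)$, we always have $\mathcal E_a^2\le cU$. Comparing with the sign for which $q_0\ge0$ gives $U_{k_0}\le c\,\mathcal E_a(t_{k_0})^2$. This proves (15). ∎

## 6 Outer-loop Dynamics and Constraints

With $\zeta=(\tilde p,\tilde v)$ and $d_e=f-f_d-d$, the translational error satisfies
$$
\dot\zeta=F\zeta+H\big(Gu(t)+d_e\big),\qquad F=\begin{bmatrix}0&I\\0&-D\end{bmatrix},\quad H=\begin{bmatrix}0\\I\end{bmatrix}. \tag{16}
$$
At time $t_k$, part of the effect of $u_{k-1}$ is still to come. We absorb it into the state, as in Artstein's reduction for input delays [15]:
$$
x_k=\zeta(t_k)+\int_{t_k}^{t_{k+1}}e^{F(t_k-s)}HG(s)\phi_{k-1}(s)\,ds\;u_{k-1}.
$$
Variation of constants gives the exact sixth-order model
$$
x_{k+1}=A_dx_k+B_ku_k+d_k, \tag{17}
$$
where $A_d=e^{Fh}$ and
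$$
B_k=\int_{t_k}^{t_{k+2}}e^{F(t_{k+1}-s)}HG(s)\phi_k(s)\,ds,\qquad d_k=\int_{t_k}^{t_{k+1}}e^{F(t_{k+1}-s)}Hd_e(s)\,ds.
$$
The matrices $B_k$ are uniformly bounded, and $\|A_d^k\|\le1+kh$.

The stability proof in [1] needs a fixed neighbourhood of zero to be admissible as a correction at every sample. No such neighbourhood exists at full thrust. The following lemma recovers one over a block of samples.

**Lemma 4.** *There are an integer $M\ge1$ and $\varrho>0$, independent of $k$ and $t_0$, such that*
$$
\mathcal R_{k,M}=\Big\{\sum_{i=0}^{M-1}A_d^{-i-1}B_{k+i}u_i:\ u_i\in\mathcal K_0\Big\} \tag{18}
$$
*contains the closed ball of radius $2\varrho$ about the origin of $\mathbb R^6$.*

The proof is in Appendix B. It is a uniform time-varying version of Brammer's eigenvector argument for one-sided inputs [10].

## 7 MPC Formulation

Fix $Q_x,Q_u\succ0$, and let $l(x,u)=x^\top Q_xx+u^\top Q_uu$.

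### 7.1 Terminal cost

Divide the sample indices into blocks of length $M$. For a block starting at a multiple $k$ of $M$, Lemma 4 provides matrices $Z_k,\dots,Z_{k+M-1}$, each with six columns in $\mathcal K_0$, such that
$$
\sum_{i=0}^{M-1}A_d^{-i-1}B_{k+i}Z_{k+i}=2\varrho H\,[\,I\ \ {-I}\,]. \tag{19}
$$
Finding them is a convex feasibility problem that does not involve the state.

Let $\mathcal S=\{\alpha\in\mathbb R^6:\alpha\ge0,\ \sum_j\alpha_j\le1\}$. For $\alpha\in\mathcal S$, the inputs $Z_i\alpha$ lie in $\mathcal K_0\subset\mathcal U_i$. Over a whole block, they have the same effect as an initial velocity jump $\varrho\iota$, where $\iota=2[\,I\ \ {-I}\,]\alpha$.

To express this in the coordinates of Lemma 1, put
$$
\Lambda=\int_0^{Mh}e^{-Ds}ds,\qquad Y=\varrho^{-1}\operatorname{diag}(\Lambda^{-1},I),\qquad y=Yx.
$$
By (19), the nominal map over one block is
$$
y\mapsto\big(y_1+y_2+\iota,\ e^{-DMh}(y_2+\iota)\big).
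$$

For any index $k$, let $k'$ be the smallest multiple of $M$ strictly larger than $k$. Define
$$
V_k(x)=\min_{\alpha\in\mathcal S}\Big\{\sum_{i=k}^{k'-1}l(\hat x_i,Z_i\alpha)+\Theta W(Y\hat x_{k'})\Big\}, \tag{20}
$$
where $\hat x_k=x$ and $\hat x_{i+1}=A_d\hat x_i+B_iZ_i\alpha$. The shrinking tail is related to cyclic horizons [13], but here it has only six parameters.

The sum in (20) is a quadratic form in $(x,\alpha)$. Since $B_i$ and $Z_i$ are uniformly bounded, it is at most $c_l(\|Yx\|^2+\|\alpha\|^2)$, with $c_l$ independent of $k$ and $t_0$. We choose $\Theta\ge256\,c_l$.

**Lemma 5.** *Each $V_k$ is convex, and $0\le V_k(x)\le c(\|x\|^2+\|x\|^6)$. For all $k$ and $x$, there is $u\in\mathcal U_k$ with*
$$
l(x,u)+V_{k+1}(A_dx+B_ku)\le V_k(x).
$$

*Proof.* The objective in (20) is non-negative and jointly convex, so $V_k$ is non-negative and convex. Taking $\alpha=0$ gives the upper bound.

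We first show that $V_k(x)\le\Theta W(Yx)$ when $k$ is a multiple of $M$. Take $\iota$ from Lemma 1 at $y=Yx$. Let $\alpha=\frac12(\iota_+,\iota_-)$, where $\iota_\pm\ge0$ are the componentwise positive and negative parts. Then $\sum_j\alpha_j\le3\sqrt3/8<1$ and $\|\alpha\|\le\|y\|$. By (3),
$$
V_k(x)\le2c_l\|y\|^2+\Theta W(y)-\tfrac{\Theta}{128}\|y\|^2\le\Theta W(y).
$$

Now let $k$ be arbitrary, let $\alpha$ attain (20), and put $u=Z_k\alpha$ and $x^+=A_dx+B_ku$. If $k+1<k'$, using the same $\alpha$ in $V_{k+1}(x^+)$ proves the claim. If $k+1=k'$, then
$$
V_k(x)=l(x,u)+\Theta W(Yx^+)\ge l(x,u)+V_{k+1}(x^+).\qquad∎
$$

### 7.2 Stability guarantee

Fix any horizon $N\ge1$. At time $t_k$, the controller solves
$$
\begin{aligned}
\mathcal J_k(x_k)=\min\ &\sum_{i=0}^{N-1}l(x_{i|k},u_{i|k})+V_{k+N}(x_{N|k})\\
\text{s.t. }\ &x_{0|k}=x_k,\quad x_{i+1|k}=A_dx_{i|k}+B_{k+i}u_{i|k},\\
&u_{i|k}\in\mathcal U_{k+i},\quad i=0,\dots,N-1,
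\end{aligned} \tag{21}
$$
and sets $u_k=u^*_{0|k}$.

**Theorem 1.** *Under Assumption 1 and (R), problem (21) has a unique optimal input sequence for every $k$ and every $x_k=x\in\mathbb R^6$. The function $\mathcal J_k$ is convex and, with $c_1=\lambda_{\min}(Q_x)$,*
$$
c_1\|x\|^2\le\mathcal J_k(x)\le c(\|x\|^2+\|x\|^6),\qquad \|u_k\|\le c\|x\|, \tag{22}
$$
$$
\mathcal J_{k+1}(A_dx+B_ku_k)\le\mathcal J_k(x)-l(x,u_k). \tag{23}
$$

*Proof.* The feasible input set is compact, convex and independent of $x$, and it contains zero. The objective is continuous, jointly convex in $x$ and the inputs, and strictly convex in the inputs. This gives existence, uniqueness and convexity.

The first stage cost gives the lower bound on $\mathcal J_k$, and zero inputs give the upper bound. For $\|x\|\le1$, the bound on $u_k$ follows from $u_k^\top Q_uu_k\le\mathcal J_k(x)$. For $\|x\|>1$, it follows from boundedness of $\mathcal K$.

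To obtain (23), discard the first optimal input and append the input given by Lemma 5 at index $k+N$. ∎

**Remark 2.** Including $\alpha$, problem (21) has $(4+m)N+6$ decision variables. It becomes a second-order cone program after epigraph variables are added, and its size does not depend on $M$. Its data require the reference up to $t_{k+N+M+1}$. Appendix B gives no explicit value of $M$. Any pair $(M,\varrho)$ for which (19) is solvable on all blocks may be used.

## 8 Stability of the Continuous-time System

Theorem 1 concerns the nominal model at sampling instants. The next result includes the inter-sample motion and the perturbation $d_e$, whose transient part may be arbitrarily large. It is proved in Appendix C.

**Lemma 6.** *Let $\gamma\in(0,1)$. For every $r>0$ there are $c_r,\lambda_r,\bar d_r>0$ with the following property. Suppose that $u_{k_0-1}\in\mathcal U_{k_0-1}$, that $\|\zeta(t_{k_0})\|+\|u_{k_0-1}\|\le E_0\le r$, and that*
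$$
\|d_e(t)\|\le E_0\gamma^{k-k_0}+\bar d\quad\text{a.e. on }[t_k,t_{k+1}],\ k\ge k_0,
$$
*with $0\le\bar d\le\bar d_r$. Then the closed loop (16), (21) satisfies, on these intervals,*
$$
\|\zeta(t)\|+\|u_{k-1}\|+\|u_k\|\le c_r\big(e^{-\lambda_r(t-t_{k_0})}E_0+\bar d\big). \tag{24}
$$

## 9 Cascade Trajectory Tracking Controller

We can now state the main result.

**Theorem 2.** *Let $D\succeq0$ be diagonal, and let the reference satisfy Assumption 1 and (R). Choose any $h>0$, $N\ge1$, $Q_x,Q_u\succ0$ and $\kappa>0$, and construct the terminal cost as in Section 7.1. Then the solutions of (4) with the controller (11), (14), (21) exist for all $t\ge t_0$ and satisfy (5).*

*For every $r>0$ there are $c_r,\lambda_r,\bar d_r>0$, independent of $t_0$, such that*
$$
\mathcal E(t)\le c_r\big(e^{-\lambda_r(t-t_0)}\mathcal E(t_0)+\|d\|_\infty\big),\qquad t\ge t_0, \tag{25}
$$
*whenever $\mathcal E(t_0)\le r$ and $\|d\|_\infty\le\bar d_r$. In particular, for $d=0$ the tracking error is UGAS and ULES.*

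*The same statement holds from any sampling instant $t_{k_0}$ and any stored input $u_{k_0-1}\in\mathcal U_{k_0-1}$, with $\mathcal E(t)$ replaced by $\mathcal E(t)+\|u_{k-1}\|$ on $[t_k,t_{k+1})$.*

*Proof.* We prove the last statement, which contains (25) because $u_{-1}=0$. By Theorem 1, $u_k$ is always defined, so Lemma 2 gives (5). The inner-loop errors are bounded by Lemma 3, and (16) is linear with bounded forcing. Solutions therefore exist for all time.

Let $\mathcal E_0=\mathcal E(t_{k_0})+\|u_{k_0-1}\|\le r$. By (13), the quantities $\mathcal E_a$ and $\|\tilde R-I\|+\|\tilde\omega\|$ differ by at most $\|R_d-I\|+\|\omega_d\|$. The last claim of Lemma 2 then gives $\mathcal E_a(t_{k_0})\le c\mathcal E_0$. By Lemma 3, on $[t_k,t_{k+1}]$,
$$
\mathcal E_a(t)\le c\gamma^{k-k_0}\mathcal E_0,\qquad \|d_e(t)\|\le c\gamma^{k-k_0}\mathcal E_0+\|d\|_\infty.
$$
Lemma 6 applies with $E_0=c\mathcal E_0$ and radius $cr$. Finally, (12) gives
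$$
\mathcal E(t)\le\mathcal E_a(t)+c\big(\|\zeta(t)\|+\|u_{k-1}\|+\|u_k\|\big),
$$
and the claim follows from (15) and (24). ∎

The next theorem shows that (R) cannot be weakened. It applies to all inputs satisfying (5), including those computed with knowledge of the whole reference. Put $c_D=1+\|D\|$.

**Theorem 3.** *Let $d=0$, let Assumption 1 hold, and suppose that (R) fails.*

*(a) There are no constants $r_0,c_0,\lambda>0$ such that, for every $t_0\ge0$ and every initial state with $\mathcal E(t_0)\le r_0$, some admissible input achieves $\mathcal E(t)\le c_0e^{-\lambda(t-t_0)}\mathcal E(t_0)$ for all $t\ge t_0$.*

*(b) Suppose also that $\inf\bar T>0$. For all $r,L>0$, there are $t_0$ and a non-empty open set of initial states with $\mathcal E(t_0)<r$ from which every admissible input gives $\mathcal E(t_0+L)\ge r/(4c_D)$. Hence no controller achieves UaGAS.*

*Proof.* The vector $\psi=\tilde v+D\tilde p$ satisfies $\dot\psi=f-\bar f$ and $\|\psi\|\le c_D\mathcal E$.

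Since (R) fails, for every $L>0$ and $\varepsilon\in(0,1/2)$ there are $t_0$ and $n$ such that $\sigma(t,n)<\varepsilon$ on $\mathcal I=[t_0,t_0+L]$. At each time in $\mathcal I$, one of the following holds:
$$
\text{(A)}\ \ \vartheta\,n^\top\bar z>1-\varepsilon,\qquad\qquad \text{(B)}\ \ \vartheta<\varepsilon\ \text{ and }\ n^\top\bar z<\varepsilon.
$$
These conditions are open and mutually exclusive, so one of them holds on all of $\mathcal I$. In case (A), every admissible input gives
$$
n^\top\dot\psi\le\varepsilon T_{\max}\quad\text{on }\mathcal I. \tag{26}
$$

For (b), choose $\varepsilon<\inf\vartheta$ with $\varepsilon LT_{\max}\le r/4$. Then (A) holds. The initial states with $\mathcal E<r$ and $n^\top\psi<-r/2$ form a non-empty open set. From each of them, (26) gives $n^\top\psi(t_0+L)<-r/4$, as required.

For (a), suppose that such constants exist, and fix $L$ with $c_Dc_0e^{-\lambda L}\le1/2$. Take $0<r<\min(r_0,1/c_0,1/2)$ and $\varepsilon=r^2$, with the corresponding $t_0$ and $n$. Start from $\tilde v=-rn$, with $\tilde p=\tilde\omega=0$ and $\tilde R=I$. The assumed input gives $\mathcal E\le c_0r$ on $\mathcal I$ and
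$$
\int_{\mathcal I}n^\top\dot\psi\,dt\ge r/2. \tag{27}
$$
In case (A), this integral is at most $LT_{\max}r^2$.

In case (B), we use $\|Re_3-\bar z\|\le c_0r\le1$, which also implies $\bar z^\top Re_3\ge1/2$. It follows that
$$
n^\top\dot\psi\le2\varepsilon T_{\max}+c_0rT,\qquad \bar z^\top\dot\psi\ge T/2-\varepsilon T_{\max}.
$$
Since $\|\dot{\bar z}\|\le K$, integration by parts gives
$$
\int_{\mathcal I}\bar z^\top\dot\psi\,dt\le(2+KL)c_Dc_0r.
$$
Hence $\int_{\mathcal I}T\,dt\le cr$, and so $\int_{\mathcal I}n^\top\dot\psi\,dt\le cr^2$, with $c$ independent of $r$. Both cases contradict (27) for small $r$. ∎

**Corollary 1.** *Under Assumption 1, Problem 1 is solvable if and only if (R) holds, and the proposed cascade then solves it. If also $\inf\bar T>0$, the cascade achieves UGAS and ULES whenever any controller satisfying (5) achieves UaGAS.*

*Proof.* Combine Theorems 2 and 3. ∎

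## 10 Analytical Case Studies

The results in this section are analytical. We report no simulations or computation times.

### 10.1 Flight in a bounded region

**Corollary 2.** *Every reference that satisfies Assumption 1 and has bounded position satisfies (R₀). Theorem 2 therefore applies to it with $m=0$, without any thrust margin.*

*Proof.* Let $\|\bar p\|\le p_{\max}$ and $\varepsilon=\frac12\min\{g/T_{\max},\,1-g/T_{\max}\}$. Choose $\ell>0$ with
$$
4p_{\max}/\ell^2+2\|D\|p_{\max}/\ell\le\varepsilon T_{\max}. \tag{28}
$$
Suppose that $\sigma_0(\cdot,n)<\varepsilon$ on an interval $[s_0-\ell,s_0+\ell]$. By connectedness, either $n^\top\bar f>(1-\varepsilon)T_{\max}$ throughout, or $\|\bar f\|<\varepsilon T_{\max}$ throughout.

Average the identity $\bar f=ge_3-\ddot{\bar p}-D\dot{\bar p}$ over this interval with the probability density $(\ell-|s-s_0|)/\ell^2$. Integration by parts shows that the average differs from $ge_3$ by at most the left side of (28). Its norm therefore lies in $[\varepsilon T_{\max},(1-\varepsilon)T_{\max}]$, which excludes both alternatives. Thus (R₀) holds with $L=2\ell$ and $\epsilon=\varepsilon/4$. ∎

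### 10.2 Two references at full thrust

Let $D=D_1I$ and $\bar p(t)=a(\cos\Omega t,\sin\Omega t,0)$, where
$$
g^2+a^2\Omega^2(\Omega^2+D_1^2)=T_{\max}^2.
$$
Take $\bar R(t)=e^{\Omega tS(e_3)}\bar R(0)$ with $\bar R(0)e_3=\bar f(0)/T_{\max}$. Then Assumption 1 holds and $\bar T\equiv T_{\max}$. The cubes of [1–3] contain no non-zero correction. By Corollary 2, the proposed controller tracks this circle from every initial state and satisfies (25).

A vertical climb with $\bar R\equiv I$ and $\bar T\equiv T_{\max}$ uses the same thrust magnitude, but has $\sigma(t,e_3)\equiv0$. By Theorem 3, no controller achieves UaGAS. Trackability therefore cannot be decided from the thrust magnitude alone.

### 10.3 Available acceleration at hover

Take $g=9.81$ and $T_{\max}=45.21\ \mathrm{m/s^2}$, as in [1]. At hover, the cube of [1] limits each component of the correction to less than $g/\sqrt3\approx5.7\ \mathrm{m/s^2}$.

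With $\epsilon=0.05$ and $m=0$, the set (10) allows every thrust vector with $\|f_d\|\le T_{\max}$ and $e_3^\top f_d\ge2\delta g$. This includes corrections of $35.4\ \mathrm{m/s^2}$ upwards and about $44.1\ \mathrm{m/s^2}$ horizontally.

## 11 Conclusion

For the model (4) with bounded total thrust, and for references satisfying Assumption 1, condition (R) characterizes when uniform exponential tracking is possible. Whenever it holds, a cascade that solves one convex MPC problem per sample achieves tracking from every initial state. References confined to a bounded region need no thrust margin.

Limits on individual rotors, attitude-dependent drag, explicit bounds on the preview length and experimental validation remain for future work.

## Appendix A. Proof of Lemma 1

The function $P$ is convex and satisfies $1\le P\le1+\|y\|^2$. This gives the convexity of $W$ and its bounds.

Write $\langle z\rangle=\sqrt{1+\|z\|^2}$. This function is convex, has gradient $z/\langle z\rangle$, and has Hessian at most $I$. Put
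$$
a=\frac{y_1+y_2}{\langle y_1+y_2\rangle},\qquad b=\frac{y_2}{\langle y_2\rangle},\qquad \iota=-\tfrac12a-\tfrac14b.
$$
Then $\|\iota\|\le3/4$ and $\|\iota\|\le\|y_1\|+\|y_2\|\le2\|y\|$. The Hessian bound, followed by convexity, gives
$$
\langle y_1+y_2+\iota\rangle\le\langle y_1+y_2\rangle+a^\top\iota+\tfrac12\|\iota\|^2\le\langle y_1\rangle+a^\top(y_2+\iota)+\tfrac12\|\iota\|^2.
$$
Let $P^+$ be the value of $P$ at the successor state in (3). Using $\|E\|\le1$ and $y_2^\top b\ge\|b\|^2$, we obtain
$$
\begin{aligned}
P^+-P&\le y_2^\top(a+2\iota)+a^\top\iota+\tfrac32\|\iota\|^2\\
&\le-\tfrac18\|a\|^2+\tfrac18a^\top b-\tfrac{13}{32}\|b\|^2\\
&\le-\tfrac1{16}\big(\|a\|^2+\|b\|^2\big).
\end{aligned}
$$
Moreover, $\langle y_2\rangle\le P$ and $\langle y_1+y_2\rangle\le2P$. Therefore
$$
P^3-(P^+)^3\ge P^2(P-P^+)\ge\tfrac1{16}\big(\tfrac14\|y_1+y_2\|^2+\|y_2\|^2\big)\ge\tfrac1{128}\|y\|^2.\qquad∎
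$$

## Appendix B. Proof of Lemma 4

*Step 1: progress in a fixed direction.* Given $n\in\mathbb S^2$, choose $j$ with $\|n-n_j\|\le\epsilon$, and let $u^n=\frac\epsilon8(n,1,e_j)\in\mathcal K_0$. Then
$$
n^\top Gu^n=\frac{\epsilon T_{\max}}8\Big[\chi\,(1-\vartheta n^\top\bar z)+\pi_j(1-\vartheta)\,n^\top\bar z\Big].
$$
Both terms are non-negative, since $\pi_j>0$ implies $n^\top\bar z\ge n_j^\top\bar z-\epsilon>0$.

Suppose that $\sigma(t,n)\ge3\epsilon$. If $\vartheta\ge2\epsilon$, then $\chi=1$ and the first term is at least $3\epsilon$. Otherwise $n^\top\bar z\ge3\epsilon$, $\pi_j=1$ and $1-\vartheta\ge1/2$, so the second term is at least $3\epsilon/2$. Under (R₀) we use $\sigma_0$ instead. Only the first case then occurs, and $\nu$ is not needed.

By (R) and the Lipschitz bound, every window of length $L_1=L+\epsilon/(2K)$ contains an interval of length $\epsilon/(2K)$ on which $\sigma\ge3\epsilon$. The same holds for $\sigma_0$ under (R₀). Hence there is $\varsigma>0$ such that
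$$
\int_t^{t+L_1}n^\top G(s)u^n\,ds\ge\varsigma\qquad\text{for all } t\ge0,\ n\in\mathbb S^2.
$$

*Step 2: eigenvectors.* Let $\Sigma_{k,M}(\eta)=\max\{\eta^\top x:x\in\mathcal R_{k,M}\}$, and fix $M_0$ with $(M_0-1)h\ge L_1$.

Let $\eta=(\eta_p,\eta_v)$ be a unit eigenvector of $F^\top$. Its eigenvalue is $-\lambda$ for some $\lambda\in\{0,D_1,D_2,D_3\}$, and $\eta_p=(D-\lambda I)\eta_v$. Thus $\|\eta_v\|\ge1/c_D$, where $c_D=1+\|D\|$.

Take all inputs in (18) equal to $u^n$, with $n=\eta_v/\|\eta_v\|$. Since $\sum_{i=0}^{M_0-1}\phi_{k+i}=1$ on $[t_{k+1},t_{k+M_0}]$, Step 1 gives
$$
\Sigma_{k,M_0}(\eta)\ge\|\eta_v\|\int_{t_k}^{\infty}e^{\lambda(s-t_k)}\sum_{i=0}^{M_0-1}\phi_{k+i}(s)\,n^\top G(s)u^n\,ds\ge\frac{\varsigma}{c_D}.
$$
The sets $\mathcal R_{k,M_0}$ are uniformly bounded, so their support functions have a common Lipschitz constant. Consequently, the unit eigenvectors have an open neighbourhood $\mathcal O$ in the unit sphere of $\mathbb R^6$ on which $\Sigma_{k,M_0}\ge\varsigma/(2c_D)$ for all $k$ and $t_0$.

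*Step 3: arbitrary directions.* Put $\Psi=e^{-F^\top h}$. The spectrum of $F^\top$ is real. For each $\eta\ne0$, the leading term in the Jordan expansion of $\Psi^j\eta$ is therefore a positive multiple of a fixed eigenvector of $F^\top$. Hence $\Psi^j\eta/\|\Psi^j\eta\|$ converges to a unit eigenvector.

It follows that the open sets $\{\eta:\Psi^j\eta/\|\Psi^j\eta\|\in\mathcal O\}$, $j\ge0$, cover the unit sphere. By compactness, those with $j\le j_0$ suffice, for some $j_0$.

Let $M=M_0+j_0$. Since $0\in\mathcal K_0$, we have $\mathcal R_{k,M}\supset A_d^{-j}\mathcal R_{k+j,M_0}$ for $0\le j\le j_0$. For every unit $\eta$,
$$
\Sigma_{k,M}(\eta)\ge\max_{0\le j\le j_0}\Sigma_{k+j,M_0}(\Psi^j\eta)\ge\frac{\varsigma}{2c_D}\min_{0\le j\le j_0}\|\Psi^{-j}\|^{-1}=:2\varrho.
$$
Since $\mathcal R_{k,M}$ is compact and convex, it contains the ball of radius $2\varrho$. ∎

## Appendix C. Proof of Lemma 6

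All bounds in Theorem 1 are uniform in the sample index, so we count indices from $k_0=0$. Take $\bar d\le1$. We have
$$
\|x_0\|\le cE_0,\qquad \|d_k\|\le c(E_0\gamma^k+\bar d).
$$

*Step 1: perturbed decrease.* A non-negative convex function that is at most $B$ on the ball of radius $2a$ is $(B/a)$-Lipschitz on the concentric ball of radius $a$. By (22), $\mathcal J_k$ is thus $c(a+a^5)$-Lipschitz on the ball of radius $a$ about zero.

Put $j_k=\mathcal J_k(x_k)$ and $a_k=\|x_k\|+\|d_k\|$. Both $A_dx_k+B_ku_k$ and $x_{k+1}$ have norm at most $ca_k$. By (23),
$$
j_{k+1}\le j_k-c_1\|x_k\|^2+c(a_k+a_k^5)\|d_k\|. \tag{C.1}
$$

*Step 2: a preliminary bound.* The sequences $B_ku_k$ and $d_k$ are bounded by $c_r$, and $\|A_d^k\|\le1+kh$. Hence $a_k\le c_r(1+k)^2$. Summing (C.1) and using $\sum_k(1+k)^{10}\gamma^k<\infty$ gives
$$
j_k\le\bar\jmath+c_r(1+k)^{11}\bar d, \tag{C.2}
$$
where $\bar\jmath$ is a constant of type $c_r$.

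*Step 3: contraction on a sublevel set.* Suppose that $j_k\le\bar\jmath+1$. By (22), $a_k\le c_r$ and $j_k\le c_r\|x_k\|^2$. Young's inequality bounds the last term of (C.1) by $\frac{c_1}2\|x_k\|^2+c_r\|d_k\|^2$. There are therefore constants $\theta_1\in(0,1)$ and $\theta_2>0$, both of type $c_r$, such that
$$
j_{k+1}\le(1-\theta_1)j_k+\theta_2\|d_k\|^2. \tag{C.3}
$$

*Step 4: invariance.* Choose $k_1$ large, and then $\bar d_r\le1$ small, so that two properties hold for all $E_0\le r$ and $\bar d\le\bar d_r$. First, $\theta_2\|d_k\|^2\le\theta_1$ for all $k\ge k_1$. Second, the last term of (C.2) is at most one for $k\le k_1$.

Then $j_k\le\bar\jmath+1$ for $k\le k_1$ by (C.2), and for all later $k$ by induction using (C.3). Thus (C.3) holds for every $k$. Iterating it from $j_0\le c_rE_0^2$ yields, for some $\lambda_r>0$,
$$
\|x_k\|\le c_r\big(e^{-\lambda_rkh}E_0+\bar d\big).
$$

By (22), $u_k$ satisfies a bound of the same form, and $\|u_{-1}\|\le E_0$. Finally, (16) and the definition of $x_k$ give, on $[t_k,t_{k+1}]$,
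$$
\|\zeta(t)\|\le c\big(\|x_k\|+\|u_{k-1}\|+\|u_k\|+E_0\gamma^k+\bar d\big).
$$
This proves (24). ∎
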